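\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ee}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\sgn}{sgn}

\title{Signed Relevance Propagation as Entropic Optimal Transport on Backward Trees: A Sharp Projection Theorem and Schr\"odinger Bridges for Arbitrary References}
\author{Claude}
\date{Autonomous unpublished manuscript}

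\begin{document}
\maketitle

\begin{abstract}
Gibaru and Nyiri characterized Layer-wise Relevance Propagation (LRP) as the only conservative flow at which a signed conditional entropy vanishes. We prove the sharp quantitative form of their theorem: the entropy of any conservative flow is at least an explicit function of its $\ell^1$ distance to the LRP flow. For networks of depth $L$ whose propagation kernels have absolute column sums at most $c$, with $c\ge(1+\sqrt5)/2$, the best such function is the Cram\'er transform of a Galton--Watson population. It is attained at every depth and every distance, and the golden ratio is the exact threshold for this formula. The proof replaces backward paths by backward trees of positive and negative particles. On these trees, LRP with a signed reference minimizes an ordinary, convex relative entropy. This principle needs no non-degeneracy hypothesis: whenever its value is finite, it has a unique conservative solution, given by one forward and one backward pass. It also extends to signed references the Schr\"odinger bridge onto a region of the input, and it yields bridges with prescribed signed input relevances. For the original signed entropy, deciding whether this last problem has a finite value is NP-hard.
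\end{abstract}

\section{Introduction}

An attribution method divides the output of a neural network among its inputs. Layer-wise Relevance Propagation (LRP) \citep{Bach2015,Montavon2017} does so from the output backward: each node shares its relevance among its predecessors in proportion to a \emph{reference} read off the forward pass. To report evidence against a prediction as well as for it, the reference must take both signs, as it does for LRP$_0$ and LRP$_{2,-1}$. The shares are then no longer probabilities.

Two kinds of foundations have been proposed for these rules. The first \emph{represents} a rule by a measure on backward paths. This measure is a Markov chain for a non-negative reference \citep{Zhang2018}. For a signed one, it is a signed measure \citep{Xiong2026}, or the discounted trajectory law of a two-player game whose states record a sign \citep{Zimmermann2026}. The second \emph{characterizes} a rule among all conservative flows. The main theorem of \citet[Theorem~3.3]{GN2026} states that, if the reference has a nonzero sum at each node, the LRP flow is the unique conservative flow at which a conditional relative entropy $\cH$ vanishes.

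That theorem leaves three questions. It identifies the zero of $\cH$, but does not say how far from LRP a flow of small entropy can be. Its hypothesis fails in practice: on ConvNeXt-Tiny, Gibaru and Nyiri report that LRP$_{z^+}$ loses a median $45\%$ of the output at the nodes that violate it. Finally, as they point out, their link with Schr\"odinger's problem \citep{Leonard2014} holds for non-negative references only. This paper addresses the three. Its main result, Theorem~\ref{thm:sharp}, keeps their functional and their hypothesis, and replaces uniqueness by the best possible inequality of Pinsker type.

Several tools come from other fields. Our random trees are the discrete-time form, on an acyclic graph, of the system of branching particles and antiparticles by which \citet{Vollering2020} represents semigroups with negative rates; see \citet{Loio2026} for a recent use with annihilation. Entropy minimization relative to a branching process, under constraints on mean marginals, was studied by \citet{BaradatLavenant2021} for branching Brownian motion. \citet{Dong2023} treat entropic scaling of a signed matrix with a prescribed sign pattern. Quadratic equations, and scalings that are inverted on negative entries, already appear in their work. In a deep network the sign pattern is not prescribed, since it depends on the unknown sign of the relevance of each hidden node.

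Section~\ref{sec:trees} recalls the setting and introduces backward trees, whose generating function is computed by one forward pass. Section~\ref{sec:projection} proves the projection theorem for an arbitrary reference, identifies $\cH$ as a large-deviation rate, and establishes the sharp inequality. Section~\ref{sec:bridges} constrains the flow at the inputs and obtains signed Schr\"odinger bridges. Section~\ref{sec:conclusion} concludes, and the appendices contain the proofs.

\section{Relevance Flows and Backward Trees}
\label{sec:trees}

We first recall the admissible flows and the signed entropy (Section~\ref{sec:setting}), then define the trees that take the place of paths when the reference is signed (Section~\ref{sec:backward}).

\subsection{Setting}
\label{sec:setting}

Fix a feed-forward network, an input $x$ and, if the network switches at $x$, an admissible branch selection in the sense of \citet{GN2026}. We use only the following data: the active graph $G=(V,E)$, which is finite and acyclic; the partition of $V$ into inputs $I$ (biases included), which have no predecessor, hidden nodes $H$, and outputs, which have no successor; an output $o$ of value $x_o$; and a reference $\rho\in\R^E$. LRP$_0$ takes $\rho_{u,v}=w_{u,v}x_u$, the weight of the edge times the value of its tail.

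An edge is written $e=(u,v)$, and $\sum_{e\to v}$ runs over the edges entering $v$. For $\pi\in\R^E$, let
\[
m_v(\pi):=\sum_{e\to v}\pi_e,\qquad n_v(\pi):=\sum_{e\to v}|\pi_e|,\qquad \mu_u(\pi):=\sum_{v:\,u\to v}\pi_{u,v}.
\]
Let $\cA(y)$ be the set of flows with $m_v=\mu_v$ on $H$, $m_o=y$, and $m_{o'}=0$ at the other outputs. The \emph{admissible} flows are those of $\cA_o:=\cA(x_o)$.

A non-input node $v$ is \emph{dead} if $\tilde\rho_v:=\sum_{e\to v}\rho_e$ vanishes. On the edges entering $v$, put $K_e:=\rho_e/\tilde\rho_v$ and $p_e:=|\rho_e|/n_v(\rho)$, both being $0$ if $v$ is dead. A flow of finite entropy vanishes where $K_e=0$, so \emph{we delete these edges}, and also the dead outputs other than $o$. Each remaining edge has a sign $s_e:=\sgn K_e$. At a non-input node that is not dead,
\begin{equation}
\label{eq:drift}
\delta_v:=\sum_{e\to v}s_ep_e=\Bigl(\sum_{e\to v}|K_e|\Bigr)^{-1}\in(0,1],\qquad K_e=\frac{s_ep_e}{\delta_v}.
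\end{equation}
A path, possibly of length zero, is \emph{positive} if all its edges have $s_e=1$.

\begin{definition}
A flow $\pi$ is \emph{sign-coherent} if there are signs $\sigma_v$ such that $\pi_e=\sigma_vs_e|\pi_e|$ for every $e=(u,v)$. Its \emph{signed entropy} is then
\[
\cH(\pi):=\sum_{v}\sum_{e\to v}|\pi_e|\log\frac{|\pi_e|}{n_v(\pi)\,p_e},
\]
the terms with $\pi_e=0$ being zero. Otherwise $\cH(\pi):=+\infty$. The flow is \emph{oriented} if $s_e\pi_e\,m_v(\pi)>0$ whenever $\pi_e\ne0$.
\end{definition}

This $\cH$ is the conditional relative entropy of Gibaru and Nyiri. Their hypothesis is
\begin{equation}
\label{eq:N}
\text{no node of }H\cup\{o\}\text{ is dead.}\tag{N}
\end{equation}
Under \eqref{eq:N}, backward recursion gives exactly one flow $\pi^\ast\in\cA_o$ with $\pi^\ast_e=K_e\,m_v(\pi^\ast)$, the \emph{LRP flow}. It is oriented.

\begin{theorem}[\citealp{GN2026}, Theorem~3.3]
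\label{thm:GN}
Under \eqref{eq:N}, $\pi^\ast$ is the unique minimizer of $\cH$ on $\cA_o$, and $\cH(\pi^\ast)=0$.
\end{theorem}

Our running example is LRP$_0$ for $x_o=2x_{i_1}-2x_{i_2}+x_{i_3}$ at $x=(1,1,1)$. Here $x_o=1$, $\pi^\ast=K=(2,-2,1)$ and $p=(2,2,1)/5$. The admissible flows $(2,-1,0)$ and $(-1,2,0)$ are sign-coherent and their midpoint is not, so $\cH$ is not convex on $\cA_o$.

\subsection{Backward trees and their forward pass}
\label{sec:backward}

A unit of relevance at $v$ can be passed on without dividing by $\tilde\rho_v$. Draw independent edges of law $(p_e)_{e\to v}$, send the charge $s_e$ along each, and stop as soon as the charge sent totals $1$. Every outcome is conservative. By Wald's identity and \eqref{eq:drift}, the mean charge sent along $e$ is $K_e$. Repeating this step down to the inputs produces a tree. We allow its leaves to be confined to a set $M\subseteq I$, and take $M=I$ unless stated otherwise.

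\begin{definition}
For an input $i$, the set $\cT_i$ consists of one trivial tree if $i\in M$, and is empty otherwise. For $v\notin I$, a \emph{backward tree} $\omega\in\cT_v$ is a sequence $((e_1,\omega_1),\dots,(e_n,\omega_n))$, with $e_j=(u_j,v)$ and $\omega_j\in\cT_{u_j}$, such that $s_{e_1}+\dots+s_{e_j}$ first equals $1$ at $j=n$.

The root is a \emph{particle} of charge $+1$ at $v$, and the $e_j$ are its \emph{draws}. A draw of $e=(u,v)$ by a particle of charge $\eps$ creates a particle of charge $\eps s_e$ at $u$. Let $N^\eps_e(\omega)$ count the draws of $e$ by particles of charge $\eps$ in the whole tree, let $N_e:=N_e^++N_e^-$, and put
\[
F_e(\omega):=s_e(N^+_e-N^-_e),\qquad |\omega|:=\sum_eN_e,\qquad Q(\omega):=\prod_ep_e^{N_e}.
\]
For $\theta\in\R^E$, the \emph{potential} of $v$ is $h_v(\theta):=\sum_{\omega\in\cT_v}Q(\omega)\,\ee^{\langle\theta,F(\omega)\rangle}\in[0,\infty]$.
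\end{definition}

\begin{proposition}
\label{prop:forward}
(i) $F(\omega)\in\cA(1)$ for every $\omega\in\cT_o$. The set $\cT_v$ is nonempty if and only if a positive path leads from $M$ to $v$.

\smallskip\noindent
(ii) Write $h^\eps_v:=h_v(\eps\theta)$. Then $h_i^\eps=\mathbf 1_M(i)$ at the inputs. For $v\notin I$, let
\[
A^\eps_v:=\sum_{e\to v,\ s_e=1}p_e\,\ee^{\eps\theta_e}h^\eps_u,\qquad
B^\eps_v:=\sum_{e\to v,\ s_e=-1}p_e\,\ee^{-\eps\theta_e}h^{-\eps}_u .
\]
With the convention $0\cdot\infty=0$,
\begin{equation}
\label{eq:forward}
h^\eps_v=\frac{2A^\eps_v}{1+\sqrt{1-4A^\eps_vB^\eps_v}}\quad\text{if }4A^\eps_vB^\eps_v\le1,\qquad h^\eps_v=\infty\quad\text{otherwise.}
\end{equation}

\smallskip\noindent
(iii) At $\theta=0$, $h_v\le1$ and $4A_v^\eps B_v^\eps<1$. For some $\eta>0$, $\sum_{\cT_o}Q(\omega)\ee^{\eta|\omega|}<\infty$. If \eqref{eq:N} holds and $M=I$, then $Q$ is a probability on each $\cT_v$, and $x_o\E_QF=\pi^\ast$ on $\cT_o$.
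\end{proposition}
The proof is in Appendix~\ref{proof:forward}.

For $\rho\ge0$, each particle makes one draw and the trees are paths. Then $B_v^\eps=0$, and \eqref{eq:forward} is the linear recursion of a Markov chain. In general, where $0<h^\eps_v<\infty$, the counterpart of the Doob transform is the probability vector
\begin{equation}
\label{eq:tilt}
q^\eps_e:=p_e\,\ee^{\eps s_e\theta_e}\,h_u^{\eps s_e}\,(h^\eps_v)^{-s_e},
\qquad\text{of drift}\qquad
d^\eps_v:=\sum_{e\to v}s_eq^\eps_e=\sqrt{1-4A^\eps_vB^\eps_v}.
\end{equation}
Here $h_u^{\eps s_e}$ means $h_u(\eps s_e\theta)$, and the last factor of $q_e^\eps$ is a power.

\section{Signed Relevance Propagation as an Entropic Projection}
\label{sec:projection}

Section~\ref{sec:arbitrary} states the variational principle on trees, and Section~\ref{sec:compare} relates it to $\cH$. Section~\ref{sec:sharp} gives the optimal lower bound, which is the same for the two entropies.

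\subsection{The projection for an arbitrary reference}
\label{sec:arbitrary}

For $x_o>0$, define the \emph{tree entropy} of a flow by
\[
\cJ(\pi):=x_o\inf\bigl\{\KL(P\,\|\,Q):\ P\text{ a probability on }\cT_o,\ \E_P|\omega|<\infty,\ x_o\E_PF=\pi\bigr\},
\]
where $\KL(P\|Q):=\sum P\log(P/Q)$ and $\inf\varnothing=+\infty$.

\begin{theorem}
\label{thm:projection}
Let $x_o>0$, let $\rho$ and $M\subseteq I$ be arbitrary, and write $h_v:=h_v(0)$.

\smallskip\noindent
(i) $\cJ$ is convex and is infinite outside $\cA_o$. It takes a finite value if and only if a positive path leads from $M$ to $o$.

\smallskip\noindent
(ii) In that case $\cJ$ has a unique minimizer $\pi^M$, and $\cJ(\pi^M)=-x_o\log h_o$. This flow vanishes on the edges entering a node with $h_v=0$. At the other non-input nodes,
\[
\pi^M_e=\frac{\rho^h_e}{\sum_{e'\to v}\rho^h_{e'}}\;m_v(\pi^M),\qquad \rho^h_e:=\rho_e\,h_u\,(h_v)^{-s_e},
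\]
and the denominator is nonzero.

\smallskip\noindent
(iii) If \eqref{eq:N} holds and $M=I$, then $h\equiv1$, the minimum is $0$, and $\pi^M=\pi^\ast$.
\end{theorem}
The proof is in Appendix~\ref{proof:projection}.

When \eqref{eq:N} fails, the minimizer is thus still an LRP rule, for a reference corrected by one forward pass. It avoids the dead nodes and delivers all of $x_o$ to the inputs.

\subsection{The probabilistic meaning of the signed entropy}
\label{sec:compare}

Call the reference \emph{balanced} if, for each hidden node, all its paths to $o$ have the same product of signs. This covers $\rho\ge0$, tree-shaped networks, and networks with one hidden layer. Otherwise particles of opposite charges can meet at a hidden node. They evolve separately in a tree, and $\cH$ is obtained by letting them annihilate.

Precisely, under \eqref{eq:N}, place a charge $N\in\mathbb N$ at $o$ and visit the non-input nodes in reverse topological order. A node holding a net charge $m\neq0$ draws independent edges of law $p$ until their signs total $|m|$, and sends the charge $\sgn(m)s_e$ along each. A node of net charge zero does nothing. Let $\Phi_N$ be the resulting flow.

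\begin{theorem}
\label{thm:compare}
Let $x_o>0$ and $M=I$.

\smallskip\noindent
(i) Under \eqref{eq:N}, $\cJ\le\cH$ on the oriented admissible flows.

\smallskip\noindent
(ii) For a balanced reference, with or without \eqref{eq:N}, $\cJ=\cH$ on these flows and $\cJ=\infty$ elsewhere. In particular, $\cJ=\cH$ on $\cA_o$ if $\rho\ge0$.

\smallskip\noindent
(iii) Under \eqref{eq:N}, $\Phi_N$ is an oriented integer flow of $\cA(N)$, and every such flow $f$ satisfies
\[
\Bigl(1+\sum_e|f_e|\Bigr)^{-2|E|}\ee^{-\cH(f)}\le\mathbb P(\Phi_N=f)\le\ee^{-\cH(f)} .
\]
\end{theorem}
The proof is in Appendix~\ref{proof:compare}.

As $\cH$ is homogeneous, (iii) gives $-N^{-1}\log\mathbb P(\Phi_N=N\pi/x_o)\to\cH(\pi)/x_o$ for oriented $\pi\in\cA_o$, along the $N$ for which $N\pi/x_o$ is integral. On oriented flows, the signed entropy is therefore the exponential cost of observing $\pi$ in a large conservative particle system, as in Schr\"odinger's problem.

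\subsection{The sharp projection theorem}
\label{sec:sharp}

Fix $a,b\ge0$, not both zero, and measure flows by
\[
\|\pi\|:=a\sum_{e\in E}|\pi_e|+b\sum_{i\in I}|\mu_i(\pi)| .
\]
The choice $(a,b)=(1,0)$ compares whole flows, and $(0,1)$ compares relevance maps. For $c\ge1$ and $L\ge1$, a reference is \emph{of class $(c,L)$} if it satisfies \eqref{eq:N}, every path has at most $L$ edges, and $\sum_{e\to v}|K_e|\le c$ at every node. For instance, $c=3$ for LRP$_{2,-1}$.

Let $T$ be the first time at which a $\pm1$ random walk of drift $1/c$ reaches $1$. It has mean $c$, variance $c^3-c$, and
\[
\ell(r):=\log\E\,\ee^{rT}=\log\frac{(c+1)\,\ee^r}{c+\sqrt{c^2-(c^2-1)\ee^{2r}}},
\]
with $\ell(r)=\infty$ when the radicand is negative. Let $(Z_k)$ be the Galton--Watson process with $Z_0=1$ and offspring distributed as $T$. The variable $S_k:=a(Z_1+\dots+Z_k)+bZ_k$ has mean $\bar S_k=a(c+\dots+c^k)+bc^k$, and $\Lambda_k(t):=\log\E\,\ee^{tS_k}$ satisfies
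\[
\Lambda_0(t)=bt,\qquad\Lambda_k(t)=\ell\bigl(at+\Lambda_{k-1}(t)\bigr).
\]
Finally, put
\[
\psi_k(t):=\Lambda_k(t)-t\bar S_k,\qquad \Gamma(d):=\sup_{t\ge0}\bigl(td-\psi_L(t)\bigr),\qquad c_0:=\frac{1+\sqrt5}2 .
\]

\begin{theorem}
\label{thm:sharp}
(i) Let $c\ge c_0$ and let the reference be of class $(c,L)$. For every $\pi\in\cA_o$ and every $t\ge0$ with $\Lambda_L(t)<\infty$,
\begin{equation}
\label{eq:sharp}
\cH(\pi)\ \ge\ t\,\|\pi-\pi^\ast\|-|x_o|\,\psi_L(t).
\end{equation}
Hence, if $x_o\neq0$,
\[
\cH(\pi)\ \ge\ |x_o|\;\Gamma\Bigl(\frac{\|\pi-\pi^\ast\|}{|x_o|}\Bigr).
\]
For $x_o>0$, the same inequalities hold for $\cJ$.

\smallskip\noindent
(ii) For every $c>1$ and $L\ge1$, there are a ReLU network and an input, with $x_o=1$ and an LRP$_0$ reference of class $(c,L)$, such that for every $d\ge0$ some $\pi\in\cA_o$ has $\|\pi-\pi^\ast\|=d$ and $\cH(\pi)=\cJ(\pi)=\Gamma(d)$.

\smallskip\noindent
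(iii) For $1\le c<c_0$, \eqref{eq:sharp} fails for some reference of class $(c,1)$. For every $c\ge1$, it holds, for $\cH$ and $\cJ$ as in (i), once $\psi_L(t)$ is replaced by $\ee^{\Lambda_L(t)}-1-t\bar S_L$.
\end{theorem}
The proof is in Appendix~\ref{proof:sharp}.

Every reference satisfying \eqref{eq:N} is of class $(c,L)$ for some $c\ge c_0$ and some $L$. Since $\psi_L(t)=O(t^2)$, $\Gamma(d)>0$ for $d>0$, and part (i) with $a>0$ contains the uniqueness in Theorem~\ref{thm:GN}. It applies to all admissible flows, oriented or not. By (ii), $\Gamma$ cannot be increased at any point. On the extremal network, LRP$_0$ coincides with LRP$_{\alpha,1-\alpha}$ for $\alpha=(c+1)/2$. So $\Gamma$ is also optimal for each of these rules with $\alpha\ge(3+\sqrt5)/4$, LRP$_{2,-1}$ included. For relevance maps, a bound in closed form follows.

\begin{corollary}
\label{cor:maps}
Let $c\ge1$ and $\Sigma_L:=c^2+\dots+c^{L+1}$. For every reference of class $(c,L)$ and every $\pi\in\cA_o$,
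\[
\sum_{i\in I}|\mu_i(\pi)-\mu_i(\pi^\ast)|\le\sqrt{C_1|x_o|\,\cH(\pi)}+C_2\,\cH(\pi),\qquad C_1=20\,c^L\Sigma_L,\quad C_2=2\Sigma_L .
\]
Conversely, any constants valid on the whole class satisfy $C_1\ge2(c+1)c^L(c^L-1)$ and $C_2\ge2(c^2-1)c^{L-1}$.
\end{corollary}
The proof is in Appendix~\ref{proof:maps}.

For $c=1$, Pinsker's inequality on paths gives $C_1=2$ and $C_2=0$ at every depth. For each $c>1$, a linear term is needed, and the best constants grow exactly like $c^{2L}$ and $c^L$.

\section{Signed Schr\"odinger Bridges}
\label{sec:bridges}

We now constrain the flow at the inputs, first by confining it to a region (Section~\ref{sec:region}), then by prescribing the whole relevance map (Section~\ref{sec:marginal}).

\subsection{Relevance by region}
\label{sec:region}

Under \eqref{eq:N}, the flow $\pi^M$ of Theorem~\ref{thm:projection} is $x_o$ times the mean flow of a backward tree conditioned to have all its leaves in $M$. For $\rho\ge0$, $x_oh_o=\sum_{i\in M}\mu_i(\pi^\ast)$, and $\pi^M$ is the bridge of \citet[Corollary~4.1]{GN2026}, with the same minimal value. For a signed reference, it still costs one forward and one backward pass.

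In the running example, take $M=\{i_1,i_2\}$. The total LRP relevance of $M$ is zero, so one cannot condition by dividing by it. Recursion \eqref{eq:forward} gives $A_o=B_o=2/5$ and $h_o=1/2$. Hence $\rho^h=(4,-1,0)$ and $\pi^M=(4/3,-1/3,0)$, at the cost $\log2$.

\subsection{Prescribed input relevances}
\label{sec:marginal}

Write $\mu_I(\pi):=(\mu_i(\pi))_{i\in I}$, and let $\mathcal C$ be the convex hull of $\{x_o\mu_I(F(\omega)):\omega\in\cT_o\}$. For $\xi\in\R^I$, put $\theta^\xi_{u,v}:=\xi_u$ if $u\in I$, and $\theta^\xi_{u,v}:=0$ otherwise.

\begin{theorem}
\label{thm:bridge}
Let $x_o>0$, and let $\rho$ and $M$ be such that $\cT_o\ne\varnothing$. Consider the problem $\min\{\cJ(\pi):\mu_I(\pi)=\nu\}$.

\smallskip\noindent
(i) Its value is infinite if $\nu\notin\mathcal C$. If $\nu$ is in the relative interior of $\mathcal C$, it has a unique minimizer $\pi^\nu$, and
\[
\cJ(\pi^\nu)=\max_{\xi\in\R^I}\ \bigl(\langle\xi,\nu\rangle-x_o\log h_o(\theta^\xi)\bigr).
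\]

\smallskip\noindent
(ii) For such a $\nu$ and any maximizer $\xi$, take $q$ and $d$ from \eqref{eq:tilt} at $\theta^\xi$. Then $\pi^\nu_e=s_e(n^+_e-n^-_e)$, where
\begin{equation}
\label{eq:backward}
n^\eps_e=\frac{q^\eps_e}{d^\eps_v}\,m^\eps_v,\qquad
m^\eps_v=x_o\mathbf 1_{\{(v,\eps)=(o,+)\}}+\sum_{e'=(v,w)}n_{e'}^{\eps s_{e'}} .
\end{equation}
Here $n^\eps_e:=0$ if $m^\eps_v=0$, and $d^\eps_v>0$ otherwise.

\smallskip\noindent
(iii) Suppose that each input of $M$ has a positive path to the tail of a positive edge entering $o$, and another to the tail of a negative one. Then (i) and (ii) apply to every $\nu$ supported in $M$ with $\sum_i\nu_i=x_o$, whatever its signs.
\end{theorem}
The proof is in Appendix~\ref{proof:bridge}.

The dual problem is concave and has one variable per input. Its objective and its gradient are given by the passes \eqref{eq:forward} and \eqref{eq:backward}. The same two-marginal problem for $\cH$ is much harder.

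\begin{proposition}
\label{prop:hard}
It is NP-hard to decide whether some $\pi\in\cA_o$ has $\mu_I(\pi)=\nu$ and $\cH(\pi)<\infty$. This holds for integer $\nu$ and rational LRP$_0$ references of class $(3,4)$ on ReLU networks, and also if $\pi$ is required to be oriented.
\end{proposition}
The proof is in Appendix~\ref{proof:hard}.

\section{Conclusion}
\label{sec:conclusion}

The signed entropy of a conservative flow controls its distance to LRP, and for $c\ge c_0$ the worst case is described exactly by a Galton--Watson process. Behind this inequality is an ordinary relative entropy on backward trees. It agrees with the path entropy for non-negative references, remains convex for signed ones, and selects a conservative rule when nodes are dead or when the inputs are constrained.

Two mathematical questions remain. For $1<c<c_0$, we have the right order of growth in the depth but not the exact optimal function. Theorem~\ref{thm:bridge} does not cover the relative boundary of $\mathcal C$. We have also run no experiments, and the faithfulness of the corrected rule of Theorem~\ref{thm:projection} on trained networks remains to be measured.

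\appendix

\section{Proofs for Section~\ref{sec:trees}: Relevance Flows and Backward Trees}

\subsection{Proof of Proposition~\ref{prop:forward}}
\label{proof:forward}

The signs drawn by a particle add up to $1$, so $m_v(F)$ is the total charge of the particles at a non-input node $v$. For $v\neq o$ this total is also $\mu_v(F)$, which proves $F\in\cA(1)$. The last draw of a particle is positive, so following last draws gives a positive path from $M$. Conversely, a positive path is a tree.

The number of sign sequences that first reach $1$ at step $2k+1$ is the Catalan number $\mathrm{Cat}_k$, and each has $k+1$ positive terms. Since $F(\omega)=\sum_js_{e_j}(\mathbf 1_{e_j}+F(\omega_j))$, we get, dropping indices,
\begin{equation}
\label{eq:catalan}
h=\sum_{k\ge0}\mathrm{Cat}_k\,A^{k+1}B^k .
\end{equation}
The Catalan generating function gives \eqref{eq:forward}. When finite, $h$ is the smallest non-negative root of $A+Bz^2=z$. If $0<h<\infty$, then $A/h+Bh=1$ and $A/h-Bh=\sqrt{1-4AB}$, which justifies \eqref{eq:tilt}. We shall also use that, for $z>0$,
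\begin{equation}
\label{eq:root}
A/z+Bz\le1\quad\Longrightarrow\quad h\le z .
\end{equation}

Let $\theta=0$ and argue along a topological order. At a dead node, $A=B=h=0$. At the other non-input nodes, $A\le(1+\delta_v)/2$ and $B\le(1-\delta_v)/2$. So $4AB\le1-\delta_v^2<1$ and $h_v\le1$, with $h_v=1$ if all predecessors have $h_u=1$. The sums $\sum_{\cT_v}Q\,\ee^{\eta|\omega|}$ obey the same recursion with $\ee^\eta p_e$ in place of $p_e$. The inequalities $4AB<1$ being strict, these sums are finite and continuous for small $\eta$, by induction.

Under \eqref{eq:N} with $M=I$, $Q$ is the law of the tree in which all particles draw independently from $p$. A particle at $v$ makes $1/\delta_v$ draws on average. By Wald's identity it draws $e$ on average $p_e/\delta_v=|K_e|$ times. Thus $\E F_e=K_e\,m_v(\E F)$ and $\E F\in\cA(1)$, so $x_o\E F=\pi^\ast$. \qed

\subsection{Markov laws on trees}
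\label{sec:markov}

Let $R$ be a set of pairs $(v,\eps)$, with $v\notin I$, that contains $(o,+)$. For each of them let $(q^\eps_e)_{e\to v}$ be a probability vector of drift $d^\eps_v>0$, such that $q_e^\eps>0$ implies $u\in M$ or $(u,\eps s_e)\in R$. Let each particle of type $(v,\eps)$ draw independently from this vector. A walk of drift $d>0$ reaches $1$ in mean time $1/d$, and $G$ is acyclic. Hence the tree is almost surely finite, with law
\[
P^q(\omega)=\prod_{e,\eps}(q^\eps_e)^{N^\eps_e(\omega)}
\]
on $\cT_o$, where $q^\eps_e:=0$ off $R$. By Wald's identity, the numbers $n^\eps_e=x_o\E N^\eps_e$ are finite and are given by the backward recursion \eqref{eq:backward}.

\begin{lemma}
\label{lem:tilt}
Let $0<h_o(\theta)<\infty$ and $P_\theta:=Q\,\ee^{\langle\theta,F\rangle}/h_o(\theta)$, and assume $\E_{P_\theta}|\omega|<\infty$. Then $h_o$ is finite near $\theta$, and $P_\theta=P^q$ for the vectors \eqref{eq:tilt}. If $x_o>0$, then for every flow $\pi$,
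\begin{equation}
\label{eq:Jdual}
\cJ(\pi)\ge\langle\theta,\pi\rangle-x_o\log h_o(\theta),
\end{equation}
with equality if and only if $\pi=x_o\E_{P_\theta}F$. The inequality does not require $\E_{P_\theta}|\omega|<\infty$.
\end{lemma}

\begin{proof}
Let $R$ be the set of types $(v,\eps)$, $v\notin I$, that occur in some tree of $\cT_o$. Fix such a tree and particle, and replace the subtree of the particle by an arbitrary $\omega'\in\cT_v$. This is an injection of $\cT_v$ into $\cT_o$, and the $P_\theta$-mass of the image is a positive constant times $Q(\omega')\ee^{\eps\langle\theta,F(\omega')\rangle}$. Hence $0<h^\eps_v<\infty$. Counting the draws of that particle, we also get $\sum_k(2k+1)\mathrm{Cat}_kA^{k+1}B^k<\infty$. As $A>0$ and $\mathrm{Cat}_k\asymp4^kk^{-3/2}$, this forces $4A^\eps_vB^\eps_v<1$.

If $(v,\eps)\in R$, $e=(u,v)$ and $\cT_u\ne\varnothing$, some tree of $\cT_v$ begins with $e$: when $s_e=-1$, complete it by two positive draws. So $u\in M$ or $(u,\eps s_e)\in R$. The other predecessors have $h_u\equiv0$. Recursion \eqref{eq:forward} is therefore closed on $R$, and by continuity it stays finite near $\theta$.

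The vectors \eqref{eq:tilt} have positive drift on $R$. In their product over a tree, a particle of type $(v,\eps)$ contributes $1/h^\eps_v$ through its own draws, and $h^\eps_v$ through the draw that created it. Only $1/h_o(\theta)$ survives, so $P^q=P_\theta$.

The rest is the classical argument for $I$-projections \citep{Csiszar1975}. For $P$ as in the definition of $\cJ(\pi)$,
\[
x_o\KL(P\|Q)=x_o\KL(P\|P_\theta)+\langle\theta,\pi\rangle-x_o\log h_o(\theta).
\]
This gives \eqref{eq:Jdual}, with equality for $\pi=x_o\E_{P_\theta}F$. Conversely, equality provides laws $P_n$ with $x_o\E_{P_n}F=\pi$ and $\KL(P_n\|P_\theta)\to0$. Recall that, by Jensen's inequality,
\begin{equation}
\label{eq:entropy}
\E_Pf\le\KL(P\|P')+\log\textstyle\sum P'\ee^f
\end{equation}
for every finite measure $P'$ and every $f$ that is non-negative or $P$-integrable. It follows that $\langle\theta',\pi\rangle\le x_o\log\E_{P_\theta}\ee^{\langle\theta',F\rangle}$ for all $\theta'$ near $0$. Both sides vanish at $0$ and are differentiable there, so $\pi=x_o\E_{P_\theta}F$.
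\end{proof}

\section{Proofs for Section~\ref{sec:projection}: Signed Relevance Propagation as an Entropic Projection}

\subsection{Proof of Theorem~\ref{thm:projection}}
\label{proof:projection}

The relative entropy is convex in $P$ and the constraint is linear, so $\cJ$ is convex. By Proposition~\ref{prop:forward}(i), it is infinite outside $\cA_o$, and it is infinite everywhere if no positive path leads from $M$ to $o$. If there is such a path, Proposition~\ref{prop:forward}(iii) lets us apply Lemma~\ref{lem:tilt} at $\theta=0$. This gives the minimum and the unique minimizer $x_o\E_{P_0}F$.

At $\theta=0$, the vector \eqref{eq:tilt} is $q_e=p_eh_u(h_v)^{-s_e}$ for both charges, and its drift $d_v$ is positive wherever $h_v>0$. By \eqref{eq:backward}, $\pi^M_e=(m^+_v-m^-_v)s_eq_e/d_v$. Summing over $e\to v$ gives $m_v^+-m_v^-=m_v(\pi^M)$. As $(s_eq_e)_{e\to v}$ is a nonzero multiple of $(\rho^h_e)_{e\to v}$, the formula of (ii) follows. No tree visits a node with $h_v=0$. Part (iii) is Proposition~\ref{prop:forward}(iii). \qed

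\subsection{Proof of Theorem~\ref{thm:compare}}
\label{proof:compare}

Let $\pi\in\cA_o$ be oriented. Along a reverse topological order of the non-input nodes, define $m^\pm_v$ by the second formula of \eqref{eq:backward}, and put
\[
k_v:=\min(m^+_v,m^-_v),\qquad n^\eps_e:=k_v|K_e|+|\pi_e|\,\mathbf 1_{\{\eps=\sgn m_v(\pi)\}}\qquad(e\to v).
\]
Orientation gives $s_e(n^+_e-n^-_e)=\pi_e$, and admissibility then gives $m^+_v-m^-_v=m_v(\pi)$. If $v$ is not dead or $k_v=0$, we obtain $\sum_{e\to v}s_en^\eps_e=m^\eps_v$, and $n^\eps_e=0$ whenever $m^\eps_v=0$. Under \eqref{eq:N} this covers every node. For a balanced reference, induction shows that $m^\eps_v>0$ requires a path of sign $\eps$ from $v$ to $o$. Then $k_v=0$ everywhere, and again every node is covered.

Apply Section~\ref{sec:markov} with $R=\{(v,\eps):m_v^\eps>0\}$ and $q^\eps_e=n^\eps_e/\sum_{e'\to v}n^\eps_{e'}$. The $n_e^\eps$ solve \eqref{eq:backward}, so $x_o\E_{P^q}F=\pi$ and
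\[
x_o\KL(P^q\|Q)=\sum_{v,\eps}f_v(n^\eps),\qquad f_v(n):=\sum_{e\to v}n_e\log\frac{n_e}{p_e\sum_{e'\to v}n_{e'}} .
\]
By the log-sum inequality, $f_v$ is subadditive. It vanishes on the multiples of $|K|$. Hence $\cJ(\pi)\le\sum_vf_v(|\pi|)=\cH(\pi)$, in both (i) and (ii).

For a balanced reference, all particles at a non-input node $v$ have the same charge $\eps_v$, so $F_e=\eps_vs_eN_e$. Let $P$ be as in the definition of $\cJ(\pi)$. Then $x_o\E_PN_e=|\pi_e|$. If $\pi_e\ne0$, then $v$ is visited with positive probability and $\eps_vm_v(\pi)>0$. So $\pi$ is oriented. Moreover $P$ uses only edges with $\pi_e\neq0$, and with the above $q$,
\[
x_o\KL(P\|Q)=x_o\KL(P\|P^q)+\cH(\pi)\ge\cH(\pi).
\]
For $\rho\ge0$, every sign-coherent flow is oriented. This proves (ii).

By construction, $\Phi_N$ is oriented and lies in $\cA(N)$. The event $\Phi_N=f$ says that each node with $m_v=m_v(f)\ne0$ draws each edge $e$ exactly $|f_e|$ times. By the ballot theorem \citep[Chapter~III]{Feller1968}, a fraction $|m_v|/n_v$ of the orderings of these $n_v=n_v(f)$ draws first reach $|m_v|$ at the last step. Thus
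\[
\mathbb P(\Phi_N=f)=\prod_{v:\,m_v\ne0}\frac{|m_v|}{n_v}\cdot n_v!\prod_{e\to v}\frac{p_e^{|f_e|}}{|f_e|!}.
\]
The multinomial probability at $v$ lies between $(n_v+1)^{-\deg v}\ee^{-f_v(|f|)}$ and $\ee^{-f_v(|f|)}$, where $\deg v$ is the in-degree \citep[Theorem~11.1.4]{CoverThomas2006}. Together with $1\le|m_v|\le n_v$, this gives (iii). \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
\label{proof:sharp}

Since $\cH(-\pi)=\cH(\pi)$, we may assume $x_o\ge0$. The first lemma extends \eqref{eq:Jdual} to the non-convex functional $\cH$.

\begin{lemma}
\label{lem:dual}
Assume \eqref{eq:N}, and let $h_v(\theta)$ and $h_v(-\theta)$ be finite for all $v$. Then $\cH(\pi)\ge\langle\theta,\pi\rangle-x_o\log h_o(\theta)$ for every $\pi\in\cA_o$.
\end{lemma}

\begin{proof}
Write $\log h^\eps_v=\eps\gamma_v+\chi_v$. Both $\gamma$ and $\chi$ vanish at the inputs. As $Q$ is a probability on $\cT_v$, the Cauchy--Schwarz inequality gives $h_v^+h_v^-\ge1$, that is, $\chi_v\ge0$.

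We may assume that $\pi$ is sign-coherent, with signs $\sigma_v$. By Gibbs' inequality for the probability vector $q^{\sigma_v}$ of \eqref{eq:tilt}, the term of $\cH(\pi)$ at $v$ is at least
\[
\sum_{e\to v}|\pi_e|\log\frac{q^{\sigma_v}_e}{p_e}
=\sum_{e\to v}\pi_e(\theta_e+\gamma_u-\gamma_v)+\sum_{e\to v}|\pi_e|\chi_u-\sigma_vm_v(\pi)\chi_v .
\]
Summing over $v$ and using admissibility,
\[
\cH(\pi)\ge\langle\theta,\pi\rangle-x_o(\gamma_o+\sigma_o\chi_o)+\sum_{v\in H}\chi_v\sum_{w:\,v\to w}\bigl(|\pi_{v,w}|-\sigma_v\pi_{v,w}\bigr).
\]
The last sum is non-negative, and $\gamma_o+\sigma_o\chi_o\le\log h_o(\theta)$.
\end{proof}

The golden ratio enters through the second lemma. Put
\[
\phi(y):=\frac{c+1}{2c}\,\ee^{-y}+\frac{c-1}{2c}\,\ee^{y}.
\]
The formula for $\ell$ is \eqref{eq:catalan} with $A=\frac{c+1}{2c}\ee^r$ and $B=\frac{c-1}{2c}\ee^r$. In particular, $\ee^r\phi(\ell(r))=1$ wherever $\ell(r)<\infty$.

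\begin{lemma}
\label{lem:twopoint}
Let $c\ge c_0$. Let $X$ and $s$ be random variables, possibly dependent, with $|X|\le\tau$, $s\in\{-1,1\}$ and $\E s=1/c$. Then $\E\exp(X-c\,s\,\E X)\le\ee^\tau\phi(c\tau)$.
\end{lemma}

\begin{proof}
We may assume $\tau>0$. Let $\lambda:=c\,\E X$ and $W:=X-\lambda s$. Then $\E W=0$ and $W\le(c+1)\tau$. Changing $X$ into $-X$ does not change $\E W^2$, so to bound it we may assume $0\le\lambda\le c\tau$. From $Xs\ge X-\tau(1-s)$,
\[
\E W^2=\E X^2-2\lambda\,\E(Xs)+\lambda^2\le\tau^2+2\Bigl(1-\frac1c\Bigr)\tau\lambda+\Bigl(1-\frac2c\Bigr)\lambda^2 .
\]
The derivative of the right-hand side in $\lambda$ is affine. It is non-negative at $0$, and it equals $2\tau(c^2-c-1)/c\ge0$ at $c\tau$. The maximum is thus at $\lambda=c\tau$, and $\E W^2\le(c^2-1)\tau^2$.

The lemma of \citet{Bennett1962} (see \citealp[Lemma~2.4.1]{DZ1998}) states that $\E W=0$, $W\le w$ and $\E W^2\le\sigma^2$, with $w,\sigma>0$, imply
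\[
\E\,\ee^W\le\frac{w^2}{w^2+\sigma^2}\,\ee^{-\sigma^2/w}+\frac{\sigma^2}{w^2+\sigma^2}\,\ee^{w}.
\]
For $w=(c+1)\tau$ and $\sigma^2=(c^2-1)\tau^2$, the right-hand side is $\ee^\tau\phi(c\tau)$.
\end{proof}

\paragraph{Part (i).}
Fix $\pi$ and $t$. Since $\ell(r)\ge r$ for $r\ge0$, all the $\Lambda_k=\Lambda_k(t)$ with $k\le L$ are finite. Put
\[
\theta'_e:=at\,\sgn(\pi_e-\pi^\ast_e),\qquad \xi_i:=bt\,\sgn\mu_i(\pi-\pi^\ast),\qquad\theta:=\theta'+\theta^\xi,
\]
with $\theta^\xi$ as in Section~\ref{sec:marginal}. Then $\langle\theta,\pi-\pi^\ast\rangle=t\|\pi-\pi^\ast\|$. Let $Y_i:=\xi_i$ at the inputs. At the other nodes, let $Y_v$ be the variable $\langle\theta,F\rangle$ under $Q$ on $\cT_v$. It decomposes over the draws of the root as
\begin{equation}
\label{eq:Y}
Y_v=\sum_js_{e_j}\bigl(\theta'_{e_j}+Y^{(j)}_{u_j}\bigr),
\end{equation}
with copies $Y^{(j)}$ that are independent given these draws. The means $g_v:=\E Y_v$ satisfy $g_v=\sum_{e\to v}K_e(\theta'_e+g_u)$ and $x_og_o=\langle\theta,\pi^\ast\rangle$.

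We claim that if all paths ending at $v$ have at most $k\le L$ edges, then
\begin{equation}
\label{eq:claim}
|g_v|\le t\bar S_k,\qquad\log\E\,\ee^{\eps Y_v}\le\eps g_v+\psi_k\qquad(\eps=\pm1).
\end{equation}
Given the claim, all the $h_v(\pm\theta)$ are finite and $\log h_o(\theta)\le g_o+\psi_L$. Lemma~\ref{lem:dual} then gives \eqref{eq:sharp} for $\cH$, and \eqref{eq:Jdual} gives it for $\cJ$.

The claim holds at the inputs, since $\bar S_k\ge b$ and $\psi_k\ge0$. Let $v\notin I$, and assume it at the predecessors of $v$, with $k-1$. Put
\[
X_e:=\eps s_e(\theta'_e+g_u),\qquad\tau:=t(a+\bar S_{k-1})=t\bar S_k/c,\qquad\lambda:=\eps g_v+\psi_k .
\]
Then $|X_e|\le\tau$ and $\eps g_v=\sum_{e\to v}|K_e|X_e$, so $|g_v|\le t\bar S_k$.

Let $\kappa:=\sum_{e\to v}|K_e|\le c$. Let $(X,s)$ equal $(X_e,s_e)$ with probability $|K_e|/c$, and each of $(0,1)$ and $(0,-1)$ with probability $(c-\kappa)/(2c)$. Then $\E s=1/c$. The variable $X':=X+\psi_k/c$ satisfies $c\,\E X'=\lambda$ and $|X'|\le\tau+\psi_k/c=\Lambda_k/c$. Lemma~\ref{lem:twopoint} applied to $X'$ gives
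\[
\E\exp(X-\lambda s+\psi_{k-1})\le\ee^{\tau+\psi_{k-1}}\phi(\Lambda_k)=\ee^{at+\Lambda_{k-1}}\phi(\Lambda_k)=1 .
\]
The two added atoms contribute $(1-\kappa/c)\,\ee^{\psi_{k-1}}\cosh\lambda\ge1-\kappa/c$ to the left-hand side. Removing them, and using $p_e=|K_e|/\kappa$ and the induction hypothesis, we get
\[
A^\eps_v\ee^{-\lambda}+B^\eps_v\ee^{\lambda}\le\sum_{e\to v}p_e\exp(X_e-\lambda s_e+\psi_{k-1})\le1 .
\]
By \eqref{eq:root}, $h^\eps_v\le\ee^\lambda$, which is \eqref{eq:claim}.

\paragraph{Part (ii).}
Take the complete binary tree of depth $L$ rooted at $o$, with all inputs equal to $1$. Give the two edges entering each non-input node the weights $(c+1)/2$ and $-(c-1)/2$. Every node has value $1$, and $K_e$ is the weight of $e$.

The function $\ell$ is finite up to $r^\ast:=\frac12\log\frac{c^2}{c^2-1}$, and $\ell'(r)\to\infty$ as $r\uparrow r^\ast$. The numbers $r_k:=at+\Lambda_{k-1}(t)$ are non-decreasing in $k$ and increasing in $t$. Let $t^\ast$ be the value of $t$ at which $r_L=r^\ast$, and let $0\le t<t^\ast$.

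At a node of height $k$, put $q_e:=p_e\exp(r_k-s_e\Lambda_k)$. Since $\ee^{r_k}\phi(\Lambda_k)=1$, this is a probability vector. Its drift is $d_k=-\phi'(\Lambda_k)/\phi(\Lambda_k)=1/\ell'(r_k)\in(0,1/c]$. Let $\pi\in\cA(1)$ be given by $\pi_e=m_v(\pi)s_eq_e/d_k$. It is oriented and the reference is balanced, so $\cJ(\pi)=\cH(\pi)$.

The ratios $q_e/d_k=(1/d_k+s_e)/2$ are at least $|K_e|$. So $\pi_e$ has the sign of $\pi^\ast_e$, and $|\pi_e|\ge|\pi_e^\ast|$. The total absolute flow entering height $k$ is $D_k:=\prod_{j=k}^L\ell'(r_j)$, with $D_{L+1}:=1$. By the chain rule,
\[
\|\pi-\pi^\ast\|=\|\pi\|-\|\pi^\ast\|=a\sum_{k=1}^LD_k+bD_1-\bar S_L=\psi_L'(t).
\]
By telescoping and the convexity of $\psi_L$,
\[
\cH(\pi)=\sum_{k=1}^L(D_kr_k-D_{k+1}\Lambda_k)=t\Lambda_L'(t)-\Lambda_L(t)=t\psi_L'(t)-\psi_L(t)=\Gamma\bigl(\psi_L'(t)\bigr).
\]
Finally, $\psi'_L$ is continuous on $[0,t^\ast)$, vanishes at $0$ and tends to infinity at $t^\ast$. It therefore takes every value $d\ge0$.

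\paragraph{Part (iii).}
Let $1\le c<c_0$ and $k:=1/(4-2c)$, so that $0<k<(c+1)/2$. Join three inputs directly to $o$, with $x_o=1$ and $K=(k,\frac{c+1}2-k,-\frac{c-1}2)$; omit the third input if $c=1$. Here $\|\pi\|=(a+b)\sum_e|\pi_e|$, and we may normalize $a+b=1$. Put $\theta:=(1,-1,-1)$ and $\gamma_e:=\theta_e-(2k-1)$. Then $\sum_eK_e\gamma_e=0$, and
\[
\sigma^2:=\sum_e|K_e|\gamma_e^2=4k\bigl(1-(2-c)k\bigr)=\frac1{2-c}=c^3-c+\frac{(c^2-c-1)^2}{2-c}>c^3-c .
\]
Let $\pi_e:=K_e+t(|K_e|\gamma_e+\zeta K_e)$, with $\zeta:=-\sum_e|K_e|\gamma_e$. This flow is admissible, and it is sign-coherent for small $t$. It satisfies $\|\pi-\pi^\ast\|\ge\langle\theta,\pi-K\rangle=t\sigma^2$. Moreover $n_o(\pi)=c(1+t\zeta)$ and $|\pi_e|/n_o(\pi)=p_e\bigl(1+ts_e\gamma_e/(1+t\zeta)\bigr)$, so that $\cH(\pi)=\sigma^2t^2/2+O(t^3)$. As $\psi_1(t)=(c^3-c)t^2/2+O(t^3)$, inequality \eqref{eq:sharp} fails for small $t>0$.

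Now let $c\ge1$ be arbitrary, with the notation of part (i). We show that $|Y_v|$ is stochastically dominated by $tS_k$ when all paths ending at $v$ have at most $k$ edges. At an input, this holds because $S_k\ge b$. At another node, condition on the draws in \eqref{eq:Y}. The terms are then independent, with absolute values dominated by $t(a+S_{k-1})$. Their number is dominated by $T$, because $\delta_v\ge1/c$. Since $S_k$ is distributed as a sum of $T$ independent copies of $a+S_{k-1}$, the induction is complete. Hence, at every node,
\[
\log\E\,\ee^{\eps Y_v}-\eps g_v\le\E\bigl(\ee^{\eps Y_v}-1-\eps Y_v\bigr)\le\E\bigl(\ee^{|Y_v|}-1-|Y_v|\bigr)\le\ee^{\Lambda_L(t)}-1-t\bar S_L .
\]
We conclude by Lemma~\ref{lem:dual} and \eqref{eq:Jdual}, as in part (i). \qed

\subsection{Proof of Corollary~\ref{cor:maps}}
\label{proof:maps}

Take $(a,b)=(0,1)$ and $0<t\le1/(2\Sigma_L)$. Put $y_k:=c^kt/(1-\Sigma_kt)$, with $\Sigma_0:=0$. Then $y_k\le2c^kt\le1/c$ and $y_{k-1}=y_k/(c+c^2y_k)$. Since $(\log\phi)''\le1$,
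\[
-\log\phi(y_k)\ge\frac{y_k}c-\frac{y_k^2}2\ge\frac{y_k}{c(1+cy_k)}=y_{k-1}.
\]
By \eqref{eq:root}, $\ell(y_{k-1})\le y_k$, so $\Lambda_L\le y_L\le1$. Therefore
\[
\ee^{\Lambda_L}-1-c^Lt\le y_L-c^Lt+\tfrac34y_L^2\le(2c^L\Sigma_L+3c^{2L})t^2\le5c^L\Sigma_Lt^2 .
\]
Theorem~\ref{thm:sharp}(iii) gives $\|\pi-\pi^\ast\|\le\cH(\pi)/t+5c^L\Sigma_L|x_o|t$. Minimizing over $t\in(0,1/(2\Sigma_L)]$ proves the bound.

For the converse, we may assume $c>1$ and use Theorem~\ref{thm:sharp}(ii). As $d\to0$, $\Gamma(d)\sim d^2/(2\operatorname{Var}Z_L)$. This forces $C_1\ge2\operatorname{Var}Z_L=2(c+1)c^L(c^L-1)$. Also $\Gamma(d)\le t^\ast d$, so letting $d\to\infty$ forces $C_2\ge1/t^\ast$. Finally, $c^{L-1}t^\ast\le\Lambda_{L-1}(t^\ast)=r^\ast\le1/(2(c^2-1))$. \qed

\section{Proofs for Section~\ref{sec:bridges}: Signed Schr\"odinger Bridges}

\subsection{Proof of Theorem~\ref{thm:bridge}}
\label{proof:bridge}

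In finite dimension, the mean of an integrable random vector lies in the convex hull of its range. So the value is infinite for $\nu\notin\mathcal C$. Let $\nu$ be in the relative interior of $\mathcal C$, and put
\[
U(\omega):=\mu_I(F(\omega))-\frac\nu{x_o},\qquad
D(\xi):=\log\sum_{\cT_o}Q\,\ee^{\langle\xi,U\rangle}=\log h_o(\theta^\xi)-\frac{\langle\xi,\nu\rangle}{x_o}.
\]
The function $D$ is convex, finite at $0$, and lower semicontinuous by Fatou's lemma. It depends only on the projection of $\xi$ on the span of the $U(\omega)$. In that span, $0$ is interior to the convex hull of finitely many $U(\omega_j)$. As $D(\xi)\ge\max_j\bigl(\log Q(\omega_j)+\langle\xi,U(\omega_j)\rangle\bigr)$, $D$ is coercive there, and it has a minimizer.

Let $\xi$ be any minimizer. Since $h_o$ can be finite on the boundary of its domain, we must show that $\xi$ is an interior point. Write $P_{(t)}:=P_{t\theta^\xi}$. The convex function $t\mapsto D(t\xi)$ is finite and non-increasing on $[0,1]$. For $0<t<1$, it follows that
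\[
\KL(P_{(t)}\|Q)=t\,\frac{d}{dt}D(t\xi)-D(t\xi)\le-D(\xi).
\]
By \eqref{eq:entropy} with $f=\eta|\omega|$ and Proposition~\ref{prop:forward}(iii), $\E_{P_{(t)}}|\omega|$ is bounded on $(0,1)$. By dominated convergence, $P_{(t)}\to P_{(1)}$ pointwise as $t\uparrow1$. Fatou's lemma gives $\E_{P_{(1)}}|\omega|<\infty$.

Lemma~\ref{lem:tilt} now applies at $\theta^\xi$. The function $D$ is finite, hence differentiable, near $\xi$, and $0=\nabla D(\xi)=\E_{P_{(1)}}U$. So $\pi^\nu:=x_o\E_{P_{(1)}}F$ satisfies the constraint. For every $\pi$ with $\mu_I(\pi)=\nu$, \eqref{eq:Jdual} reads $\cJ(\pi)\ge-x_oD(\xi)$, with equality only at $\pi^\nu$. This proves (i). Part (ii) follows from $P_{(1)}=P^q$ and Section~\ref{sec:markov}.

For (iii), let $i,j\in M$. Consider the tree whose root makes $k$ negative draws continued by positive paths to $j$, and then $k+1$ positive draws continued by positive paths to $i$. It has $\mu_I(F)=\mathbf 1_i+k(\mathbf 1_i-\mathbf 1_j)$. The closure of $\mathcal C$ thus has every $\mathbf 1_i-\mathbf 1_j$ as a recession direction, and is the whole affine space in (iii). A convex set that is dense in a finite-dimensional affine space equals that space. \qed

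\subsection{Proof of Proposition~\ref{prop:hard}}
\label{proof:hard}

We reduce from 3-SAT. Take a formula with $n$ variables and $r$ clauses, no clause containing a variable twice. The network has one input per clause and one more input $z$, all of value $1$. Its other nodes are the following.
\begin{itemize}
\item A node $z'$ is fed by $z$, with weight $1$.
\item For each variable $j$, a node $v_j$ is fed positively by $z$ and by the clauses containing $j$, and negatively by $z'$ and by the clauses containing its negation. Its positive weights are equal and total $2$. Its negative weights are equal and total $-1$.
\item Two nodes $w_+$ and $w_-$ are each fed by $z,v_1,\dots,v_n$, with weights $1/(n+1)$.
\item The output $o$ is fed by $w_+$ with weight $2$, and by $w_-$ with weight $-1$.
\end{itemize}
All node values equal $1$, so $K$ is given by the weights and is of class $(3,4)$. Prescribe $\nu=1$ at each clause, and $\nu_z=1-r$.

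Suppose that $\pi$ is feasible and sign-coherent. Each clause has an outgoing edge $e$, entering some $v_j$, with $\pi_e>0$, that is, $\sigma_{v_j}s_e=1$. Declaring $j$ true when $\sigma_{v_j}=1$ therefore satisfies the formula.

Conversely, let $\sigma\in\{-1,1\}^n$ be a satisfying assignment, with $n_+$ true variables. Send a unit flow from each clause to one variable that satisfies it, and let $t_j\le r$ be the number of clauses sent to $v_j$. Put
\begin{gather*}
\pi_{z,v_j}=\sigma_j(r+1),\qquad\pi_{z',v_j}=-\sigma_jr-t_j,\qquad\pi_{z,z'}=\sum_j\pi_{z',v_j},\qquad\pi_{v_j,w_{\sigma_j}}=\sigma_j,\\
\pi_{z,w_+}=n+1-n_+,\qquad\pi_{z,w_-}=-n_+,\qquad\pi_{w_+,o}=n+1,\qquad\pi_{w_-,o}=-n,
\end{gather*}
and let $\pi$ vanish on the remaining edges. This flow is admissible and oriented, so $\cH(\pi)<\infty$. Each clause has relevance $1$, and conservation gives $\mu_z(\pi)=1-r$. \qed

\end{document}
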